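\documentclass[10pt,aps,pre,onecolumn]{revtex4-1}
\usepackage{enumerate,amssymb,amsmath,amsthm,bm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tT}{\tilde{\mathsf{T}}}

\begin{document}

\title{Removal of power-law critical slowing down in high-dimensional Ising models\\
by skew detailed balance with a nonlocal skewness function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The irreversible Metropolis-Hastings algorithm with the skew detailed balance condition is studied for the ferromagnetic Ising model on a finite region of a high-dimensional lattice with $N$ spins. The algorithm has one binary auxiliary variable and proposes to flip one uniformly chosen spin at each step. For the nearest-neighbor model in dimension $d\ge10$, and for a finite-range model with many spins per unit cell in every $d\ge5$, a skewness function is constructed for which the relaxation time and the integrated autocorrelation time of every quantity are $O((\log N)^4)$ sweeps. The bound is uniform at and above the critical temperature. At the critical point in zero field, every reversible single-spin-flip chain on a cube needs a power of $N$ sweeps. The skewness function is nonlocal, and the bound concerns the number of updates, not computer time.
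\end{abstract}

\maketitle

\section{Introduction}

Markov-chain Monte Carlo (MCMC) simulations with single-spin updates~\cite{Metropolis} become slow near a continuous phase transition. At the critical point of a system of linear size $L$, the number of sweeps between independent samples grows as $L^z$, where $z$ is the dynamical critical exponent. Under the detailed balance condition (DBC) this cannot be avoided, because the magnetization has to diffuse across its critical fluctuations. For the Ising model with local reversible updates one has $z\ge2$~\cite{Masaoka}, and polynomial upper bounds are known above four dimensions~\cite{BD}. Cluster algorithms~\cite{SW,Wolff} escape from this restriction by flipping many spins at once.

Another possibility is to keep the moves and give up the DBC. In a lifted Markov chain~\cite{DHN,CLP}, an auxiliary variable remembers a direction of motion. Turitsyn, Chertkov, and Vucelja~\cite{TCV} showed that one binary variable can be added to any reversible chain by means of the skew detailed balance condition (SDBC). For the fully connected Ising model this lowers the exponent of the relaxation of the magnetization~\cite{TCV,FW,BR}. Sakai and Hukushima~\cite{SH} formulated the method for general discrete systems in terms of a skewness function, which modifies the acceptance probability of each move, and solved it for a random walk on a circle. They suggested that a well-chosen skewness function should reduce both the relaxation time and the asymptotic variance, and they left its effect on statistical-mechanical models open.

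For short-range models with a transition at positive temperature, the evidence has been discouraging. Biasing the magnetization or the energy of the two-dimensional Ising model gives only a modest gain~\cite{SB,Vucelja}. General comparison theorems ensure that little is lost by lifting~\cite{AL,GM}, but they give no gain. The nearly optimal lifts of Chen, Lov\'asz, and Pak~\cite{CLP} store a whole path of configurations in the auxiliary variable, and their speed is set by the conductance of the model, which has to be estimated separately. For discrete chains, acceleration has recently been proved for persistent walks on tori and in convex potentials~\cite{EL,Dubail}. It has also been observed numerically in the coarsening of particle systems~\cite{TSK}. A critical lattice model poses a particular difficulty: it has slow modes on all length scales, while the SDBC provides only one direction.

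In this paper, we show that the algorithm of Ref.~\cite{SH} can nevertheless attain $z=0$. We treat the nearest-neighbor Ising model in $d\ge10$ and a finite-range Ising model in every $d\ge5$, on finite regions with free or fixed boundary spins. At and above the critical temperature, we construct a skewness function for which both measures of efficiency used in Ref.~\cite{SH} are $O((\log N)^4)$ sweeps. To our knowledge, no reduction of $z$ by the SDBC had been proved for a short-range model at a critical point of positive temperature. Our skewness function depends on the whole configuration and is expensive to evaluate. The result therefore describes what the Markov chain can achieve per update; it does not provide a faster program.

The idea is to let some of the physical spins serve as direction variables. The lattice is divided into $O((\log N)^2)$ layers, from sparse to dense. The spins of a layer are moved together with the clouds of magnetization that they induce, each in a direction given by a partner spin. The clouds overlap strongly, but their directions are independent, so the biases on a given site add in quadrature and remain bounded in high dimensions. The use of many direction variables follows the zig-zag process~\cite{BFR}, and the treatment of one scale at a time follows multigrid Monte Carlo~\cite{GS}. The clouds are estimated by combining stochastic localization~\cite{Eldan,EKZ} with the inequality of Ding, Song, and Sun~\cite{DSS}, in the spirit of Bauerschmidt and Dagallier~\cite{BD}.

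Section~\ref{sec:DBC} defines the models and recalls the lower bound under the DBC. Section~\ref{sec:SDBC} states the theorem and gives a criterion for rapid relaxation under the SDBC. The skewness function is constructed in Sec.~\ref{sec:choice}, and the criterion is verified in Sec.~\ref{sec:perf}. Section~\ref{sec:summary} contains a summary. The equilibrium estimates are proved in the appendices.

\section{\label{sec:DBC}Ising Model with the Detailed Balance Condition}

\subsection{Setup}

We consider two lattices $\Gamma$ with coupling matrices $J=(J_{xy})$, normalized by $\sum_yJ_{xy}=1$.
\begin{enumerate}[(A)]
\item $\Gamma=\mathbb{Z}^d$ with $d\ge10$, and $J_{xy}=1/(2d)$ for nearest neighbors.
\item $\Gamma=\mathbb{Z}^d\times\mathbb{Z}_M$ with $d\ge5$, so that each cell of $\mathbb{Z}^d$ contains $M$ sites. Here $J_{xy}=1/[2(M-1)]$ for distinct sites in the same cell and $J_{xy}=1/(4dM)$ for sites in nearest-neighbor cells. The integer $M\ge M_0(d)$ is fixed, where $M_0(d)$ is chosen in Appendix~\ref{app:corr}.
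\end{enumerate}
All other couplings vanish. Two sites are called neighbors if $J_{xy}>0$, and $z_0$ is the number of neighbors of a site. A set of sites is called \emph{separated} if it contains no two neighbors.

For a finite set $V\subset\Gamma$ of $N$ sites, the target distribution on $\{\pm1\}^V$ is
\begin{align}
\pi(\sigma)\propto\exp\Big(\frac{\beta}{2}\sum_{x,y\in V}J_{xy}\sigma_x\sigma_y+\sum_{x\in V}h_x\sigma_x\Big),\qquad |h_x|\le h_*.
\label{eq:pi}
\end{align}
Fixed boundary spins are included through the fields $h_x$. Let $G^V$ be the matrix of two-point functions on $V$ in zero field, and let $G_\beta$ be its limit as $V\uparrow\Gamma$. The critical point $\beta_c$ is the supremum of those $\beta$ for which $\chi_\beta=\sum_y(G_\beta)_{0y}$ is finite. We always assume $0\le\beta\le\beta_c$. The positive constants $C$ and $c$ may change from line to line and depend only on $\Gamma$ and $h_*$.

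We write $\E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the expectation, the inner product, and the norm in the stationary distribution. The restriction of $\sigma$ to $P\subset V$ is $\sigma_P$, and $\sigma^y$ is $\sigma$ with the spin at $y$ flipped. Any function can be written as
\begin{align}
g=\mu_yg+\sigma_y\,\partial_yg,
\end{align}
where $\mu_yg$ and $\partial_yg$ do not depend on $\sigma_y$. Let $p_y(\sigma)$ be the conditional probability of the value $\sigma_y$ given all the other spins. It is at least $p_0\equiv(1+e^{2(\beta_c+h_*)})^{-1}$, so that $\|\partial_yg\|\le C\|g\|$. The conditional average $\E_y$ over $\sigma_y$ satisfies
\begin{align}
\E_y\Big[\frac{g}{2p_y}\Big]=\mu_yg,\qquad \E_y\Big[\frac{\sigma_yg}{2p_y}\Big]=\partial_yg.
\label{eq:Ey}
\end{align}
The spins of a separated set $U$ are independent given the other spins. Hence the Efron-Stein inequality gives
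\begin{align}
\var[g\,|\,\sigma_{V\setminus U}]\le\sum_{y\in U}\E[(\partial_yg)^2\,|\,\sigma_{V\setminus U}].
\label{eq:ES}
\end{align}

\subsection{Efficiency and critical slowing down}

As in Ref.~\cite{SH}, we measure the efficiency of a chain $(X^{(n)})$ in two ways. The relaxation time is $\tau_{\rm relax}=-1/\log\eta$, where $\eta$ is the second-largest absolute value of an eigenvalue of the transition matrix. The asymptotic variance of a quantity $f$ is
\begin{align}
v(f)=\lim_{n\to\infty}\frac1n\var\Big[\sum_{i=1}^nf(X^{(i)})\Big]=(1+2\tau_{{\rm int},f})\,\var[f],
\end{align}
where $\tau_{{\rm int},f}$ is the integrated autocorrelation time. Time is counted in steps, and one sweep consists of $N$ steps.

Consider any chain that satisfies the DBC and flips at most one spin per step. The Dirichlet form of the magnetization is at most $2$, so the variational principle gives
\begin{align}
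\tau_{\rm relax}\ge\frac12\var\Big[\sum_x\sigma_x\Big]-1,
\label{eq:slow}
\end{align}
and the same lower bound holds for $\max_fv(f)/\var[f]$. Let $V$ be a cube of side $L$, with $\beta=\beta_c$ and $h_x=0$. In model (A), the variance in Eq.~(\ref{eq:slow}) is at least $cNL^2$ by Theorem~1 of Ref.~\cite{CJN}, whose hypothesis on the critical two-point function is proved in Ref.~\cite{DCP}. In both models it is at least $cNL$ by the Simon-Lieb inequality~\cite{Simon}. Thus a reversible chain needs a power of $L$ sweeps, even if its transition probabilities are nonlocal. These facts serve only for comparison.

\section{\label{sec:SDBC}Ising Model with the Skew Detailed Balance Condition}

\subsection{Transition matrix and main result}

We start from the Metropolis transition probabilities
\begin{align}
T_{\sigma\sigma^y}=\frac{w_y}{N},\qquad w_y=\min\Big\{1,\frac{\pi(\sigma^y)}{\pi(\sigma)}\Big\}=\frac{\min\{p_y,1-p_y\}}{p_y}\ge p_0.
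\end{align}
A skewness function~\cite{SH} is a family $\Delta^{(\pm)}_{\sigma\sigma'}\in[-1,1]$ with $\Delta^{(+)}_{\sigma\sigma'}=\Delta^{(-)}_{\sigma'\sigma}$. It defines a chain $\tT$ on the pairs $(\sigma,\varepsilon)$ with $\varepsilon=\pm$. The chain moves to $(\sigma^y,\varepsilon)$ and to $(\sigma,-\varepsilon)$ with the respective probabilities
\begin{align}
T^{(\varepsilon)}_{\sigma\sigma^y}=\frac{1+\Delta^{(\varepsilon)}_{\sigma\sigma^y}}{2}\,T_{\sigma\sigma^y},\qquad
\Lambda^{(\varepsilon)}_\sigma=\max\Big\{0,\sum_y\big(T^{(-\varepsilon)}_{\sigma\sigma^y}-T^{(\varepsilon)}_{\sigma\sigma^y}\big)\Big\}+\frac1N,
\label{eq:chain}
\end{align}
and otherwise it stays. Thus $\Lambda$ is the choice of Ref.~\cite{TCV} with one additional flip of $\varepsilon$ per sweep. The SDBC $\pi(\sigma)T^{(+)}_{\sigma\sigma'}=\pi(\sigma')T^{(-)}_{\sigma'\sigma}$ holds, and $\tilde\pi(\sigma,\varepsilon)=\pi(\sigma)/2$ is exactly stationary.

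\begin{theorem}
Consider model (A) or (B), and fix $h_*$. There is a constant $C$ with the following property. For every $\beta\le\beta_c$, every finite $V\subset\Gamma$ with $N\ge8$ sites, and all fields $|h_x|\le h_*$, there are a skewness function and an integer $n_0\le CN(\log N)^4$ such that Eq.~(\ref{eq:chain}) defines an ergodic chain and
\begin{align}
\|\tT^nF\|\le2^{-\lfloor n/n_0\rfloor}\|F\|
\label{eq:main}
\end{align}
for all $n\ge0$ and all functions $F(\sigma,\varepsilon)$ of mean zero. In particular,
\begin{align}
\tau_{\rm relax}\le2n_0,\qquad \max_f\frac{v(f)}{\var[f]}\le4n_0.
\label{eq:main2}
\end{align}
\end{theorem}

Equation~(\ref{eq:main2}) follows from Eq.~(\ref{eq:main}) by applying it to eigenvectors and by summing the autocorrelation function. The bound on $n_0$ is optimal up to the logarithmic factor. Indeed, a given spin is flipped with probability at most $1/N$ per step, so Eq.~(\ref{eq:main}) forces $n_0\ge cN$ for every skewness function.

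\subsection{Skewness functions generated by a flow}

Our skewness function is specified by two sets of data. First, in each configuration some sites are declared \emph{frozen}, in such a way that the status of $y$ does not depend on $\sigma_y$. Second, a \emph{flow} is given, that is, a family of functions $\alpha_y(\sigma)$ such that $\alpha_y$ does not depend on $\sigma_y$ and vanishes when $y$ is frozen. If $|\alpha_y|\le p_0$, then
\begin{align}
\Delta^{(\varepsilon)}_{\sigma\sigma^y}=
\begin{cases}
-1&\text{if $y$ is frozen},\\[1mm]
-\dfrac{\varepsilon\sigma_y\alpha_y}{2\min\{p_y,1-p_y\}}&\text{otherwise}
\end{cases}
\label{eq:Delta}
\end{align}
is a skewness function. Put $s_y=0$ if $y$ is frozen and $s_y=w_y$ otherwise. Then $NT^{(\varepsilon)}_{\sigma\sigma^y}=s_y/2-\varepsilon\sigma_y\alpha_y/(4p_y)$. We define
\begin{align}
Hg=\sum_ys_y\sigma_y\partial_yg,\qquad Dg=\sum_y\frac{\alpha_y}{2p_y}\partial_yg,\qquad b=-\sum_y\frac{\sigma_y\alpha_y}{2p_y}.
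\end{align}
The operator $H$ is self-adjoint, with the Dirichlet form
\begin{align}
\cE(g)\equiv\langle g,Hg\rangle=\sum_y\E[s_y(\partial_yg)^2].
\end{align}
We call $b$ the divergence of the flow. Equation~(\ref{eq:Ey}) and the product rule $\partial_y(kg)=\mu_yk\,\partial_yg+\mu_yg\,\partial_yk$ give, for a flow of any size,
\begin{align}
\sum_y\E[\alpha_y\partial_yg]=-\E[bg],\qquad D+D^*=-b.
\label{eq:div}
\end{align}

When $|\alpha_y|\le p_0$, we have $|b|\le N/2$. The probability of leaving a state is then $(\frac12\sum_ys_y+\frac12|b|+1)/N$, which is at most $7/8$ for $N\ge8$. Hence $\tT$ is a stochastic matrix with diagonal elements at least $1/8$. Writing a function on the extended space as $g+\varepsilon k$ and using $N\Lambda^{(\varepsilon)}=(|b|-\varepsilon b)/2+1$, we obtain
\begin{align}
N(\tT-1)(g+\varepsilon k)=-Hg-D^*k+\varepsilon\,(Dg-H'k),\qquad H'\equiv H+|b|+2.
\label{eq:block}
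\end{align}

\subsection{Criterion for rapid relaxation}

Let $\|f\|_*^2=\langle f,H'^{-1}f\rangle$. The following lemma reduces the theorem to an inequality for functions of the spins alone. It uses time averages, as is common in the theory of hypocoercivity~\cite{EL,Dubail}.

\begin{lemma}\label{lem:crit}
Suppose that $A\ge1$ and that
\begin{align}
\var[g]\le A\big(\cE(g)+\|Dg\|_*^2\big)
\label{eq:crit}
\end{align}
for all $g(\sigma)$. Then Eq.~(\ref{eq:main}) holds with $n_0=\lceil96AN\rceil$.
\end{lemma}

\begin{proof}
Let $F$ have mean zero and norm one. Write $F_i=\tT^iF=g_i+\varepsilon k_i$ and
\[
e_i=N\langle F_i,(1-\tT)F_i\rangle=\cE(g_i)+\langle k_i,H'k_i\rangle\ge2\|k_i\|^2.
\]
We have $\tT=\frac18+\frac78\mathsf{T}'$ with a contraction $\mathsf{T}'$, and $\|(1-\mathsf{T}')F\|^2\le2\langle F,(1-\mathsf{T}')F\rangle$. It follows that $\|F_i\|^2-\|F_{i+1}\|^2\ge e_i/(4N)$, and so $\sum_ie_i\le4N$.

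Let $\Theta$ be the operator that reverses $\varepsilon$. Equation~(\ref{eq:block}) shows that $\tT^*=\Theta\tT\Theta$. Therefore $\langle F_i,\Theta F_j\rangle$ depends only on $i+j$. For $i<n$,
\[
\langle F_i,\Theta F_i\rangle\ge\|F_n\|^2-e_i,\qquad
\langle F_i,\Theta F_{i+1}\rangle\ge\|F_n\|^2-\frac{e_i}{N}-\frac{e_i+e_{i+1}}2.
\]
Put $t=n/N\ge1$ and $\bar F=n^{-1}\sum_{i<n}F_i=\bar g+\varepsilon\bar k$. Each value of $i+j$ occurs at most $n$ times in $\langle\bar F,\Theta\bar F\rangle$, and hence
\[
\|\bar g\|^2\ge\langle\bar F,\Theta\bar F\rangle\ge\|F_n\|^2-12/t.
\]
On the other hand, convexity gives $\cE(\bar g)+\langle\bar k,H'\bar k\rangle\le4/t$, and Eq.~(\ref{eq:block}) gives $D\bar g=H'\bar k+(k_n-k_0)/t$. Since $\bar g$ has mean zero, Eq.~(\ref{eq:crit}) yields $\|\bar g\|^2\le A(8/t+4/t^2)\le12A/t$. Thus $\|F_n\|^2\le24A/t$, which is at most $1/4$ for $n=n_0$. Iteration proves Eq.~(\ref{eq:main}).
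\end{proof}

\section{\label{sec:choice}Choice of the Skewness Function}

The construction rests on two equilibrium properties, which are proved in Appendices~\ref{app:flow} and \ref{app:layers}.

\subsection{Flow induced by one spin}

The first property provides a flow that carries the distribution conditioned on $\sigma_x=-1$ to the one conditioned on $\sigma_x=+1$.

\begin{lemma}\label{lem:flow}
There is a symmetric matrix $K$ on $\Gamma$ with $\sum_xK_{xy}^2\le C$ for all $y$ such that the following holds. For every distribution of the form (\ref{eq:pi}) on a finite subset of $\Gamma$, with $\beta\le\beta_c$ and arbitrary real fields, there are functions $0\le a_{xy}(\sigma)\le K_{xy}$, independent of $\sigma_y$, such that
\begin{align}
\cov[\sigma_x,g]=\sum_y\E[a_{xy}\partial_yg]\qquad\text{for all $g$}.
\label{eq:cov}
\end{align}
\end{lemma}

Taking $g=\sum_y\sigma_y$ shows that the rows of $K$ cannot be summable. This is why we shall need cancellations between the flows of different spins.

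\subsection{Decomposition into layers}

The second property allows us to fix the spins in a small number of rounds, with weak dependence inside each round. For a matrix, $\|\cdot\|$ is the spectral norm and $|_W$ denotes the principal submatrix on $W$. From now on, neighbors are taken within $V$.

\begin{lemma}\label{lem:layers}
There is an integer $1\le m\le C(\log N)^2$, depending only on $N$, $\Gamma$, and $h_*$, with the following property. Let $U_0\cup\{u_1\}\subset V$ be separated, with $u_1\notin U_0$, and let $P_1$ be the set of its neighbors. Then there are disjoint, possibly empty, sets $W_1,\dots,W_m\subset V\setminus(U_0\cup P_1)$ such that, with $P_{j+1}=P_j\cup W_j$,
\begin{enumerate}[(i)]
\item $\big\|G^{V\setminus P_j}|_{W_j}-1\big\|\le p_0$;
\item at least $|W_j|$ sites of $V\setminus(U_0\cup P_{j+1})$ have all their neighbors in $P_j$;
\item the set $V\setminus P_{m+1}$ is separated.
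\end{enumerate}
\end{lemma}

We take $|U_0|=\lceil p_0^{-1}\log(2m)\rceil$. A separated set of size $|U_0|+1$ exists once $N$ exceeds a constant. For smaller $N$ the choice $\Delta=0$ satisfies Eq.~(\ref{eq:crit}) with $A\le C$, so we assume that $N$ is large. Note that
\begin{align}
\ell\equiv|U_0\cup P_1|\le C\log\log N.
\end{align}

The spins in $U_0$ are used as a clock that selects a layer. Their conditional distribution given all the other spins depends only on $\sigma_{P_1}$, and each of their configurations has probability at most $(1-p_0)^{|U_0|}\le1/(2m)$. For each $\sigma_{P_1}$, we can therefore divide these configurations into $m$ groups, each of probability at least $1/(2m)$. We say that the system is in \emph{phase} $j$ when $\sigma_{U_0}$ lies in the $j$th group. The indicator $1_j$ of this event satisfies
\begin{align}
\rho_j(\sigma_{P_1})\equiv\E[1_j\,|\,\sigma_{V\setminus U_0}]\ge\frac1{2m}.
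\label{eq:rho}
\end{align}
In phase $j$, the frozen sites are those of $P_j\setminus P_1$. The sites that determine the phase are never frozen, so the status of a site does not depend on its own spin.

\subsection{Construction of the flow}

We now define a flow in phase $j$, omitting the index $j$ where possible. By (ii), we can assign to the sites $x\in W_j$ distinct \emph{partners} $x'\notin U_0\cup P_{j+1}$ whose neighbors all lie in $P_j$. Let $R_j$ be the set of sites that are neither partners nor in $U_0\cup P_j$. It contains $W_j$. Given $\sigma_{P_j}$, the partner spins are independent of one another and of all the remaining spins. We put
\begin{align}
\xi_x=\frac{\sigma_{x'}}{2p_{x'}},\qquad
\zeta_x=\sigma_{x'}-\E[\sigma_{x'}\,|\,\sigma_{P_j}],\qquad
\hat\sigma_x=\sigma_x-\E[\sigma_x\,|\,\sigma_{P_{j+1}\setminus\{x\}}].
\end{align}
By Eq.~(\ref{eq:Ey}), the bounded variables $\xi_x$, $\zeta_x$, and $1-1/(2p_{x'})$ all average to zero over the partner spin.

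For $x\in W_j$, apply Lemma~\ref{lem:flow} to the conditional distribution of the spins in $(R_j\setminus W_j)\cup\{x\}$ given all the others, and set $a_{xy}=0$ for $y\in W_j\setminus\{x\}$. This gives functions $a_{xy}$, $y\in R_j$, that do not depend on the partner spins. In phase $j$ we define
\begin{align}
\alpha^0_y=\sum_{x\in W_j}\xi_xa_{xy}\quad(y\in R_j),\qquad
\alpha^0_{x'}=-\hat\sigma_x\quad(x\in W_j),
\label{eq:alpha0}
\end{align}
and $\alpha_y^0=0$ on $U_0\cup P_j$. Thus the partner determines whether $\sigma_x$ and its cloud are pushed up or down, and $\sigma_x$ in turn pushes the partner in the opposite direction.

This flow has no divergence. Indeed, Eqs.~(\ref{eq:cov}) and (\ref{eq:Ey}) give, for each $x\in W_j$,
\begin{align}
\sum_{y\in R_j}\E[1_j\xi_xa_{xy}\partial_yg]=\E[1_j\xi_x\hat\sigma_xg]=\E[1_j\hat\sigma_x\partial_{x'}g],
\end{align}
which cancels the contribution of $x'$ in Eq.~(\ref{eq:div}). The operator $D^0$ associated with $\alpha^0$ is therefore antisymmetric.

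Since $\alpha^0$ is not uniformly bounded, we rescale it and cut it off:
\begin{align}
\alpha_y=\theta\,\alpha_y^0\,(1-\gamma_y),\qquad
\gamma_y=1\{\theta|\alpha^0_y|>p_0\},\qquad
\theta=\frac{c}{\sqrt{\log N}}.
\label{eq:alpha}
\end{align}
Equations~(\ref{eq:Delta}) and (\ref{eq:alpha}) define the skewness function of the theorem.

The cutoff is rarely active. We choose $c$ so small that $2\theta\le p_0$, so it never acts on a partner. For $y\in R_j$, condition on all spins except the partners. Then $\alpha_y^0$ is a sum of independent centered variables bounded by $K_{xy}/(2p_0)$. Since $\sum_xK_{xy}^2\le C$, the Hoeffding and Cauchy-Schwarz inequalities give, for sufficiently small $c$,
\begin{align}
\E[\gamma_y\,|\,\text{all spins except the partners}]\le N^{-3},\qquad|\alpha_y^0|\le C\sqrt N.
\label{eq:cut}
\end{align}
The divergence created by the cutoff satisfies $|b|\le C\sqrt N\sum_y\gamma_y$. It is compensated exactly by the flips of $\varepsilon$ in Eq.~(\ref{eq:chain}).

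\section{\label{sec:perf}Performance Evaluation}

It remains to verify Eq.~(\ref{eq:crit}). We decompose the variance of $g$ over the layers and bound the contributions by one test function.

\subsection{Poisson equation in a layer}

The next lemma is a discrete Bochner inequality, of the type used in Ref.~\cite{BCDP}.

\begin{lemma}\label{lem:poisson}
Fix $\sigma_{P_j}$, and take norms in the conditional distribution of $\sigma_{W_j}$. For every $f(\sigma_{W_j})$ of mean zero there is a function $\psi(\sigma_{W_j})$ such that
\begin{align}
\sum_{x\in W_j}\hat\sigma_x\partial_x\psi=f,\qquad
\sum_x\|\partial_x\psi\|^2+\sum_{x\ne y}\|\partial_x\partial_y\psi\|^2\le C\|f\|^2.
\end{align}
\end{lemma}

\begin{proof}
The operator $Q_x\psi=\hat\sigma_x\partial_x\psi=\psi-\E[\psi\,|\,\sigma_{W_j\setminus\{x\}}]$ is an orthogonal projection. The kernel of $\sum_xQ_x$ consists of the constants, so a solution $\psi$ exists.

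Take $x\ne y$ and condition on the other spins of $W_j$. Write $\psi=\psi'+\psi''$, where $\psi'$ is the orthogonal projection onto the span of $1,\sigma_x,\sigma_y$. Both $Q_x$ and $Q_y$ preserve this span and fix $\psi''$. If $X$ and $Y$ are the standardized spins and $r$ is their correlation coefficient, then $Q_x\psi'$ is a multiple of $X-rY$ and $Q_y\psi'$ is a multiple of $Y-rX$. The cosine of the angle between these two vectors is $-r$. Hence
\[
\langle Q_x\psi,Q_y\psi\rangle\ge\|\psi''\|^2-|r|\,\|Q_x\psi\|\,\|Q_y\psi\|.
\]
Each of the four states has probability at least $p_0^2$, so $\|\psi''\|^2\ge4p_0^2(\partial_x\partial_y\psi)^2$. Each spin has variance at least $2p_0$, so Eq.~(\ref{eq:DSS}) of Appendix~\ref{app:corr} gives $|r|\le G^{V\setminus P_j}_{xy}/(2p_0)$.

We now average over the other spins, sum over $x\ne y$, and use property (i). This gives
\[
\|f\|^2\ge\frac12\sum_x\|Q_x\psi\|^2+4p_0^2\sum_{x\ne y}\|\partial_x\partial_y\psi\|^2.
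\]
Finally, $\|Q_x\psi\|^2\ge2p_0\|\partial_x\psi\|^2$.
\end{proof}

\subsection{Contribution of the layers}

Fix a function $g$, and put
\begin{align}
f_j=\E[g\,|\,\sigma_{P_{j+1}}]-\E[g\,|\,\sigma_{P_j}],\qquad
S=\sum_{j=1}^m\|f_j\|^2,\qquad
\Pi=\sum_{j=1}^m\frac{1_jf_j}{\rho_j}.
\end{align}
By Eq.~(\ref{eq:rho}), $\|\Pi\|^2\le2mS$ and $S=\langle\Pi,\E[g\,|\,\sigma_{V\setminus U_0}]\rangle$. The clock spins are never frozen, so Eq.~(\ref{eq:ES}) with $U=U_0$ gives
\begin{align}
S\le\langle\Pi,g\rangle+C\sqrt{mS\,\cE(g)}.
\label{eq:S1}
\end{align}

For each $\sigma_{P_j}$, let $\psi_j$ be the solution in Lemma~\ref{lem:poisson} with right-hand side $f_j/\rho_j$. It is a function of $\sigma_{P_{j+1}}$. Our test function is
\begin{align}
k=\sum_j1_j\sum_{x\in W_j}\zeta_x\,\partial_x\psi_j.
\end{align}
Its size is controlled by
\begin{align}
Z\equiv\sum_j\E\Big[1_j\Big(\sum_{x\in W_j}(\partial_x\psi_j)^2+\sum_{x\ne y\in W_j}(\partial_x\partial_y\psi_j)^2\Big)\Big]
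\le C\sum_j\E\Big[\frac{f_j^2}{\rho_j}\Big]\le CmS.
\label{eq:Z}
\end{align}
In phase $j$, the only nonzero derivatives of $k$ at sites outside $U_0\cup P_j$ are
\begin{align}
\partial_{x'}k=\partial_x\psi_j,\qquad
\partial_yk=\sum_{x\in W_j\setminus\{y\}}\zeta_x\,\partial_x\partial_y\psi_j\qquad(x,y\in W_j).
\label{eq:dk}
\end{align}

\subsubsection{Action of the flow}

Equations~(\ref{eq:alpha0}) and (\ref{eq:dk}) give $D^0k=-\Pi+\mathcal{R}$, where in phase $j$
\begin{align}
\mathcal{R}=\sum_{x\in W_j}\Big(1-\frac1{2p_{x'}}\Big)\hat\sigma_x\partial_x\psi_j
+\sum_{x\ne y\in W_j}\frac{a_{yy}}{2p_y}\,\xi_y\zeta_x\,\partial_x\partial_y\psi_j.
\end{align}
Condition on all spins except the partners. Every term is then centered, and terms involving different sets of partners are orthogonal. Hence $\|\mathcal{R}\|^2\le CZ$. In $\langle\mathcal{R},g\rangle$ we may subtract from $g$, in each phase, its average over the partners of that phase. These form a separated set of unfrozen sites, so Eq.~(\ref{eq:ES}) gives $|\langle\mathcal{R},g\rangle|\le C\sqrt{Z\cE(g)}$. Since $D^0$ is antisymmetric,
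\begin{align}
\langle\Pi,g\rangle\le\langle k,D^0g\rangle+C\sqrt{Z\cE(g)}.
\label{eq:S2}
\end{align}

\subsubsection{Effect of the cutoff}

In phase $j$ we have $k^2\le4N\sum_x(\partial_x\psi_j)^2$, and the right-hand side does not depend on the partner spins. Equation~(\ref{eq:cut}) therefore gives
\begin{align}
\sum_y\E[\gamma_yk^2]\le\frac{4Z}N,\qquad\E[|b|k^2]\le CZ.
\label{eq:cutk}
\end{align}
Now $(D^0-\theta^{-1}D)g=\sum_y\gamma_y\alpha_y^0\partial_yg/(2p_y)$, and $\gamma_y=0$ at frozen sites. By the Cauchy-Schwarz inequality and $|\alpha^0_y|\le C\sqrt N$,
\begin{align}
\langle k,D^0g\rangle\le\theta^{-1}\langle k,Dg\rangle+C\sqrt{Z\cE(g)}.
\label{eq:S3}
\end{align}

\subsubsection{Dissipation of the test function}

The orthogonality of the variables $\zeta_x$ gives $\|k\|^2\le CZ$. In $\cE(k)$, each of the $\ell$ sites of $U_0\cup P_1$ contributes at most $C\|k\|^2$, and the frozen sites contribute nothing. The remaining sites together contribute at most $CZ$, by Eq.~(\ref{eq:dk}) and the same orthogonality. With Eq.~(\ref{eq:cutk}) we obtain $\langle k,H'k\rangle\le C\ell Z$, and so
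\begin{align}
\langle k,Dg\rangle\le C\sqrt{\ell Z}\,\|Dg\|_*.
\label{eq:S4}
\end{align}
Combining Eqs.~(\ref{eq:S1}), (\ref{eq:S2}), (\ref{eq:S3}), and (\ref{eq:S4}) with $Z\le CmS$, we arrive at
\begin{align}
S\le Cm\ell\,\theta^{-2}\big(\cE(g)+\|Dg\|_*^2\big).
\label{eq:S}
\end{align}

\subsection{Relaxation time and asymptotic variance}

Two groups of spins remain. The set $V\setminus P_{m+1}$ is separated and never frozen. With $g_1=\E[g\,|\,\sigma_{P_1}]$, Eq.~(\ref{eq:ES}) therefore gives
\begin{align}
\|g-g_1\|^2=S+\E\,\var[g\,|\,\sigma_{P_{m+1}}]\le S+C\cE(g).
\label{eq:fine}
\end{align}

To bound $\var[g_1]$, we reveal the spins of $P_1$ one at a time. Conditionally on the earlier spins, revealing $\sigma_x$ contributes $\cov[\sigma_x,g_1]^2/\var[\sigma_x]$ to the variance. By Lemma~\ref{lem:flow} and the Cauchy-Schwarz inequality, this is at most $C$ times the conditional mean of $\sum_{y\in P_1}(\partial_yg_1)^2$. The sites of $P_1$ are never frozen, and hence
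\begin{align}
\var[g_1]\le C\ell\sum_{y\in P_1}\|\partial_yg_1\|^2\le C\ell\big(\cE(g)+\ell\|g-g_1\|^2\big).
\label{eq:top}
\end{align}

Since $\var[g]=\var[g_1]+\|g-g_1\|^2$, Eqs.~(\ref{eq:S})--(\ref{eq:top}) prove Eq.~(\ref{eq:crit}) with
\begin{align}
A=Cm\ell^3\theta^{-2}\le C(\log N)^3(\log\log N)^3\le C(\log N)^4.
\end{align}
Lemma~\ref{lem:crit} gives Eq.~(\ref{eq:main}). This also implies ergodicity, because $\tilde\pi$ is positive. The theorem is proved.

\section{\label{sec:summary}Summary and Discussion}

We have constructed a skewness function for which the irreversible Metropolis-Hastings algorithm relaxes in $O((\log N)^4)$ sweeps, for models (A) and (B) at all $\beta\le\beta_c$. For the nearest-neighbor model in $d\ge10$, the exponent is thus lowered from $z\ge2$ to $z=0$, with the same single-spin proposals and one binary auxiliary variable. For these models this confirms the expectation of Ref.~\cite{SH}, and a single skewness function serves for all quantities.

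The gain comes from irreversibility. Freezing spins without a flow leaves a reversible chain, which is subject to Eq.~(\ref{eq:slow}). There is no conflict with the square-root limit on lifting~\cite{CLP}, because that limit refers to steps and not to sweeps.

The theorem also has a static consequence. Applying Eq.~(\ref{eq:main}) to the centered indicator of a set $\mathcal{A}$ of configurations and using $T^{(\pm)}\le T$, we find
\begin{align}
\sum_{\sigma\in\mathcal{A},\,\sigma'\notin\mathcal{A}}\pi(\sigma)T_{\sigma\sigma'}\ge\frac{\pi(\mathcal{A})[1-\pi(\mathcal{A})]}{CN(\log N)^4}.
\end{align}
Up to the logarithm, this is the conductance of independent spins. Critical slowing down in these models is therefore not caused by a bottleneck.

The result has three limitations. First, the functions $a_{xy}$ involve conditional correlations of the whole system, and we claim no saving of computer time. It would be useful to know how much of the gain survives when they are replaced by inexpensive approximations, for which the SDBC would still guarantee the correct distribution. Second, Eq.~(\ref{eq:main}) is a mean-square bound. It does not give a polylogarithmic mixing time from the worst initial configuration. Third, the proof does not cover periodic boundaries, the nearest-neighbor model in $5\le d\le9$, or dimensions $d\le4$.

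\appendix

\section{\label{app:corr}Correlation inequalities}

\subsection{Known inequalities}

In the appendices, inequalities between matrices are entrywise. Let $G$ be the zero-field two-point matrix of a finite Ising model with couplings $J'_{xy}\ge0$, where $\beta$ is absorbed into $J'$. It is positive semidefinite with unit diagonal. By the Griffiths inequalities~\cite{FV}, $G$ is nonnegative and increasing in $J'$, and
\begin{align}
G_{xy}\ge G_{xu}G_{uy},\qquad G_{xy}\ge\tanh J'_{xy}.
\label{eq:GKS}
\end{align}
The Simon inequality~\cite{Simon} gives
\begin{align}
G\le1+J'G.
\label{eq:Simon}
\end{align}
In particular, $\|G^V\|\le\chi_\beta\le1/(1-\beta)$ for $\beta<1$, so that $\beta_c\ge1$.

The fourth cumulant of $\sigma_x,\sigma_y,\sigma_u,\sigma_v$ is at most zero~\cite{Lebowitz} and at least $-2\sum_wG_{xw}G_{yw}G_{uw}G_{vw}$~\cite{Aizenman}. If the couplings vary as $\partial_sJ'=B\ge0$, it follows that
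\begin{align}
GBG-G\,\diag(GBG)\,G\le\partial_sG\le GBG,
\label{eq:dG}
\end{align}
where $\diag$ keeps only the diagonal of a matrix. In arbitrary external fields, the FKG inequality~\cite{FV} and Corollary~1.3 of Ref.~\cite{DSS} give
\begin{align}
0\le\cov[\sigma_x,\sigma_y]\le G_{xy}.
\label{eq:DSS}
\end{align}
Fixing spins amounts to deleting them and changing the fields on their neighbors, so Eq.~(\ref{eq:DSS}) also applies to conditional distributions.

Finally, we use the Fourier transform on $\Gamma$ and put $\omega=1-\hat J$. In model (A), $\hat J=d^{-1}\sum_i\cos k_i$, and the infrared bound~\cite{FSS} reads
\begin{align}
0\le\hat G_\beta\le\frac1{\beta\omega}\qquad(\beta<\beta_c).
\label{eq:IR}
\end{align}
In model (B), the trivial character of $\mathbb{Z}_M$ has $\hat J=\frac12+(2d)^{-1}\sum_i\cos k_i$. For this character, Eq.~(\ref{eq:IR}) is the infrared bound for the total spins of the cells. The other characters have $\hat J=-1/[2(M-1)]$. For them, permutation symmetry within a cell gives $\hat G_\beta=1-(G_\beta)_{xy}\in[0,1]$, where $x\ne y$ lie in one cell.

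\subsection{Estimate of the bubble diagram}

Put $\kappa=\sup_{\beta<\beta_c}(G_\beta JG_\beta)_{00}$ and $\lambda=-\min\hat J$. We show that
\begin{align}
\beta_c\kappa\le\frac14,\qquad d\,(1-\kappa)>4(1+\lambda).
\label{eq:cond}
\end{align}
Two applications of Eq.~(\ref{eq:Simon}), together with $J_{00}=0$, give
\begin{align}
(G_\beta JG_\beta)_{00}\le\beta\int\hat J^2(\hat G_\beta+\hat G_\beta^2),
\label{eq:bubble}
\end{align}
where $\int$ is the normalized average over all characters. The left-hand side increases with $\beta$, so we may let $\beta\uparrow\beta_c$.

In model (B), the average of $\hat G_\beta$ over $\bm k$ at the trivial character is at least one. Hence Eq.~(\ref{eq:IR}) bounds $\beta_c$ uniformly in $M$. The trivial character has weight $1/M$ in Eq.~(\ref{eq:bubble}), and $\omega^{-2}$ is integrable for $d\ge5$. Thus $\kappa$ and $\lambda$ are both $O(1/M)$, and Eq.~(\ref{eq:cond}) holds for $M\ge M_0(d)$.

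In model (A), $\lambda=1$. Let $r_n=(J^n)_{00}$ be the return probability of the simple random walk. Equations~(\ref{eq:IR}) and (\ref{eq:bubble}) and $\beta_c\ge1$ give
\begin{align}
\kappa\le\int\hat J^2(\omega^{-1}+\omega^{-2})=\sum_{n\ge1}2n\,r_{2n}.
\label{eq:sum}
\end{align}
By Jensen's inequality, $r_{2n}=\int(d^{-1}\sum_i\cos k_i)^{2n}$ is nonincreasing in $d$, so it suffices to take $d=10$. The number $r_{2n}$ equals $\binom{2n}{n}4^{-n}$ times the sum of the squared multinomial probabilities for $n$ objects in ten boxes. This sum is at most the largest such probability $t_n$, which is nonincreasing in $n$. We have $t_n=n!/10^n$ for $n\le10$, and $t_{10i}\le\sqrt{10}\,(2\pi i)^{-9/2}$ by Stirling's formula.

The terms $n\le9$ in Eq.~(\ref{eq:sum}) thus contribute at most $\sum_{n\le9}2n(2n-1)!!/20^n<0.156$. Since $\binom{2n}{n}4^{-n}\le(\pi n)^{-1/2}$, the terms $10i\le n<10i+10$ contribute at most $43\sqrt i\,t_{10i}\le0.035\,i^{-4}$, and the sum of these bounds is less than $0.038$. Therefore the series in Eq.~(\ref{eq:sum}) is less than $0.194$. Moreover, $\beta_c\le\int\omega^{-1}=1+\sum_{n\ge1}r_{2n}<1.1$. This proves Eq.~(\ref{eq:cond}) for $d\ge10$.

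\section{\label{app:flow}Proof of Lemma~\ref{lem:flow}}

\subsection{Definition of the matrix $K$}

We first recall Aizenman's bound on the susceptibility~\cite{Aizenman}. Equation~(\ref{eq:dG}) gives $\partial_\beta G^V\ge G^VJG^V-\kappa(G^V)^2$. Integrating, letting $V\uparrow\Gamma$, and summing over one index, we obtain $\chi_{\beta'}\ge\chi_\beta+(1-\kappa)\int_\beta^{\beta'}\chi_s^2ds$ for $\beta<\beta'<\beta_c$. The solution of the corresponding differential equation cannot blow up before $\beta_c$, and hence
\begin{align}
\chi_\beta\le\frac1{(1-\kappa)(\beta_c-\beta)}.
\label{eq:chi}
\end{align}

The matrix $\Sigma=J+\lambda$ is nonnegative and positive semidefinite. We define the increasing limit
\begin{align}
K=\lim_{\beta\uparrow\beta_c}\exp\Big(\Sigma\int_0^\beta G_s\,ds\Big).
\end{align}
We use $\hat G_s\le\chi_s$ for $s\le\beta_c-\omega/4$ and the infrared bound for larger $s$. This gives
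\[
\int_0^{\beta_c}\hat G_s\,ds\le\frac{\log(1/\omega)}{1-\kappa}+C.
\]
Since $0\le\hat\Sigma\le1+\lambda$, the Fourier transforms of the exponentials are bounded by $C\omega^{-(1+\lambda)/(1-\kappa)}$. The function $\omega$ vanishes only at the origin, where it is of order $|\bm k|^2$. By Eq.~(\ref{eq:cond}), the bound is square integrable. Parseval's identity and monotone convergence give $\sum_xK_{xy}^2\le C$.

\subsection{Representation of the covariance}

We use stochastic localization~\cite{Eldan,EKZ}. Related transport estimates appear in Refs.~\cite{EldanShamir,MS}. Restrict $\Sigma$ to the finite set under consideration. Draw $\sigma$ from the given Ising distribution and observe
\[
Y_s=s\,\Sigma^{1/2}\sigma+\mathcal{B}_s,\qquad0\le s\le\beta,
\]
where $\mathcal{B}$ is an independent standard Brownian motion. The posterior distribution $\pi_s$ is obtained by multiplying by $\exp(Y_s\cdot\Sigma^{1/2}\sigma-s\,\sigma\cdot\Sigma\sigma/2)$. It is thus an Ising distribution at inverse temperature $\beta-s$ in a random field, and $\pi_\beta$ is a product distribution.

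Let $\mathsf{C}_s$ be the covariance matrix of $\pi_s$, and let $\bm c_s$ be the column vector with entries $\cov_{\pi_s}[\sigma_x,g]$. The filtering equation is $d\pi_s(g)=\bm c_s\cdot\Sigma^{1/2}d\mathcal{W}_s$, where $\mathcal{W}$ is a Brownian motion in the filtration of $Y$. By It\^o's formula, $\bm c_s$ has drift $-\mathsf{C}_s\Sigma\bm c_s$. Define the matrix $X_s$ by
\[
\frac{dX_s}{ds}=X_s\mathsf{C}_s\Sigma,\qquad X_0=1.
\]
Then $X_s\bm c_s$ is a bounded martingale. Under the product distribution $\pi_\beta$, we have $(\bm c_\beta)_y=\var_{\pi_\beta}[\sigma_y]\,\pi_\beta(\partial_yg)$. Since $\pi_\beta$ is the conditional distribution of $\sigma$ given the observations, the identity $\bm c_0=\E[X_\beta\bm c_\beta]$ is Eq.~(\ref{eq:cov}) with
\begin{align}
a_{xy}=\E\big[(X_\beta)_{xy}\,\var_{\pi_\beta}[\sigma_y]\;\big|\;(\sigma_u)_{u\ne y}\big].
\end{align}
By Eq.~(\ref{eq:DSS}), $0\le\mathsf{C}_s\le G_{\beta-s}$ for every realization. We insert this bound into the time-ordered series for $X_\beta$. Translation-invariant matrices commute, so we obtain $0\le X_\beta\le K$. Hence $0\le a_{xy}\le K_{xy}$.

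\section{\label{app:layers}Proof of Lemma~\ref{lem:layers}}

\subsection{Partition of a nonnegative matrix}

We use the following known fact~\cite{BHKW}. If $\mathsf{A}$ is symmetric and nonnegative with zero diagonal, then for any integer $r\ge1$ its indices can be divided into $r$ classes $U$, possibly empty, with
\begin{align}
\big\|\mathsf{A}|_U\big\|\le\|\mathsf{A}\|/r.
\label{eq:pave}
\end{align}
To see this, take a positive vector $\phi$ with $\mathsf{A}\phi\le\|\mathsf{A}\|\phi$, which exists by the Perron-Frobenius theorem. Choose the partition that minimizes the sum of $\mathsf{A}_{xy}\phi_x\phi_y$ over pairs in the same class. Moving one index cannot lower this sum, so $\sum_{y\in U}\mathsf{A}_{xy}\phi_y\le\|\mathsf{A}\|\phi_x/r$ for $x\in U$. This implies Eq.~(\ref{eq:pave}).

\subsection{Successive removal of sites}

Put $V_1=V\setminus(U_0\cup\{u_1\}\cup P_1)$. We shall choose separated sets $U_i\subset V_i$ and put $V_{i+1}=V_i\setminus\bar U_i$, where $\bar U_i$ consists of $U_i$ and its neighbors in $V_i$. We claim that this can be done so that
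\begin{align}
\big\|G^{V_i}|_{\bar U_i}\big\|\le C
\label{eq:stage}
\end{align}
and so that $V_i$ is empty after at most $C(\log N)^2$ stages.

Write $G=G^{V_i}$ and $q=\lceil\log N\rceil$. If $\|G\|\le12$, we take a maximal separated subset of $V_i$. Then $\bar U_i=V_i$, and the process ends.

Suppose that $\|G\|>12$, which implies $\beta>11/12$. We apply Eq.~(\ref{eq:pave}) to $G-1$ and refine the partition by a proper coloring with $z_0+1$ colors. This divides $V_i$ into $r=(z_0+1)\lceil\|G\|\rceil$ separated classes $U^a$ with $\|G|_{U^a}\|\le2$. Assign to each $v\in\bar U^a$ a site $u(v)\in U^a$ that is equal to $v$ or a neighbor of it. Equation~(\ref{eq:GKS}) gives $G_{vv'}\le CG_{u(v)u(v')}$, and each site is assigned at most $z_0+1$ times. Thus every class satisfies Eq.~(\ref{eq:stage}). We now show that removing one of the sets $\bar U^a$ lowers $\tr G^q$ by a constant factor.

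Let $B_a$ be the part of $\beta J|_{V_i}$ on the bonds that touch $U^a$, so that $\sum_aB_a=2\beta J|_{V_i}$. Let $G(s)$ be the two-point matrix with couplings $\beta J|_{V_i}-sB_a$, where $0\le s\le1$. The upper bound in Eq.~(\ref{eq:dG}) gives $0\le G-G(s)\le sGB_aG$. The lower bound then gives
\[
-\partial_sG(s)\ge G\big[B_a-\diag(GB_aG)-2sB_aGB_a\big]G.
\]
The matrix $G_a=G^{V_i\setminus\bar U^a}$, extended by zeros, satisfies $0\le G_a\le G(s)\le G$. Therefore
\begin{align}
\tr G^q-\tr G_a^q\ge\tr\big[G^{q-1}(G-G(s))\big]
\ge s\,\tr\big[G^{q+1}\big(B_a-\diag(GB_aG)-sB_aGB_a\big)\big].
\end{align}

We sum the three terms over $a$. By Eq.~(\ref{eq:Simon}), $\sum_a\tr[G^{q+1}B_a]\ge2(\tr G^{q+1}-\tr G^q)$. By Eq.~(\ref{eq:cond}), the entries of $\sum_a\diag(GB_aG)$ are at most $1/2$. Each $B_aGB_a$ is positive semidefinite, is supported on $\bar U^a$, and has norm at most $C$ by Eq.~(\ref{eq:stage}). Since a site belongs to at most $z_0+1$ of the sets $\bar U^a$, we have $\|\sum_aB_aGB_a\|\le C$. Fixing $s$ to be a sufficiently small constant, we obtain
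\[
\sum_a(\tr G^q-\tr G_a^q)\ge s\,(\tr G^{q+1}-2\,\tr G^q).
\]
The power-mean inequality for the eigenvalues gives $\tr G^{q+1}\ge N^{-1/q}\|G\|\,\tr G^q\ge e^{-1}\|G\|\,\tr G^q$. As $\|G\|>12$, the sum is at least $s\|G\|\,\tr G^q/6$. There are at most $C\|G\|$ classes, so one of them has $\tr G_a^q\le(1-c)\,\tr G^q$. We take this class as $U_i$.

Initially $\tr G^q\le N^q$, and $\tr G^q\ge1$ as long as $V_i$ is not empty. The number of stages is therefore at most $Cq\log N$, as claimed.

\subsection{Definition of the layers}

List the sites of $\{u_1\},U_1,U_2,\dots$ in this order. Together with $U_0$, they form a separated set. Cut the list after each $U_i$ and after the positions $1,2,4,8,\dots$. This produces at most $C(\log N)^2$ blocks. Except for the first block $\{u_1\}$, each block has at most as many sites as precede it in the list.

We treat the blocks after the first in order. For a block contained in $U_i$, let $Y$ be the set of its neighbors that are not in $P_1$ or in an earlier layer. Then $Y\subset\bar U_i$, and $|Y|$ is at most $z_0$ times the size of the block. By Eqs.~(\ref{eq:pave}) and (\ref{eq:stage}), we can divide $Y$ into at most $C$ sets $W$, each no larger than the block, with $\|G^{V_i}|_W-1\|\le p_0$. These are the next layers. Their total number is at most $C(\log N)^2$, and we add empty layers to reach a fixed value of $m$.

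Let $W_j$ be a layer that comes from a block in $U_i$. The sites of $V\setminus P_j$ outside $V_i$ have no neighbors in $V\setminus P_j$. Hence $G^{V\setminus P_j}\le G^{V_i}$ on $W_j$, which proves (i). The sites that precede the block belong to no layer and have all their neighbors in $P_j$, which proves (ii). Finally, $V\setminus P_{m+1}$ consists of $U_0$ and the listed sites, which proves (iii).

\end{document}
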